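# Optimistic Rates with Unequal Source Risks: Three Spare Samples per Task for Linear Heads and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic rates for Multi-Task Representation Learning (MTRL) depend on the arithmetic mean of the optimal source risks, so one noisy task can spoil them. We determine how far this dependence can be improved for squared loss, Gaussian noise and linear heads on $k$ features. The representations may be nonlinear, provided they satisfy a small-ball condition under a known input distribution. Constants depend on $k$ and on the small-ball and diversity parameters.

When the tasks below each risk level are diverse, the optimal rate is governed by a regularized *harmonic* mean of the risks. We prove a matching lower bound for every risk profile, in the worst case over finite classes $\mathcal H$ of a given size. We then find the worst-case price of not knowing the risks, with $t$ tasks of $n$ samples each. The effective sample size shrinks by a factor of order $(t/\log|\mathcal H|)^{1/4}$ if $n=k+1$, by a factor of order $\log(t/\log|\mathcal H|)$ if $n=k+2$, and by only a constant if $n\ge k+3$.

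## 1 Introduction

In MTRL, data from $t$ source tasks are pooled to select a representation from a class $\mathcal H$. The representation is then frozen, and a head from a class $\mathcal F$ is fitted to a target task. Watkins et al. [2023] proved that two-stage empirical risk minimization (ERM) has an *optimistic* guarantee. For bounded smooth losses and $\nu$-diverse tasks with $n$ samples each, the source stage contributes

$$\tilde O\left(\frac1\nu\left(\sqrt{\frac{\bar L\,(C(\mathcal H)+tC(\mathcal F))}{nt}}+\frac{C(\mathcal H)+tC(\mathcal F)}{nt}\right)\right),\qquad \bar L=\frac1t\sum_{j=1}^tL_j,$$

to the transfer risk. Here $L_j$ is the optimal risk of task $j$, and $C(\cdot)$ measures complexity.

With a single task, there is only one risk to be optimistic about. With many tasks there is a profile $L=(L_1,\dots,L_t)$, and its mean may be a poor summary. If half of the tasks are nearly noiseless, a learner should rely on that half. However, it must first find them, using a few samples per task and without knowing the representation.

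We resolve this question for regression with Gaussian noise and linear heads on $k$ features. Suppose that the tasks below each risk level are diverse. Then the best representation error is, up to constants, the solution $r$ of

$$r=u\cdot\mathrm{HM}(L_1+r,\dots,L_t+r),\qquad u\asymp\frac{C(\mathcal H)}{nt},\tag{1}$$

where HM is the harmonic mean. Whether this rate can be attained without knowing $L$ depends on the number $n-k$ of *spare* samples. The table shows what replaces $u$ in (1).

| Samples per task | Risks known | Risks unknown |
|---|---|---|
| $n=k+1$ | $u$ | $u^{3/4}$ |
| $n=k+2$ | $u$ | $u\log(1/u)$ |
| $n\ge k+3$ | $u$ | $u$ |

Our contributions, all in the model of Section 2, are the following.

1. Under ordinary task diversity, we give a guarantee in which each task counts according to its own risk (Theorem 1). The procedure is not told the risks.
2. Under diversity at each risk level, we obtain the rates in the table (Theorem 2). This covers finite classes and, with a small remainder, classes of finite doubling dimension.
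3. We prove that every entry is optimal over finite classes. The rate (1) is a lower bound for every profile (Theorem 3). The two larger entries are unavoidable on some profiles (Theorem 4).
4. We show that ordinary ERM can pay for the arithmetic mean even when all tasks but one are noiseless (Proposition 1).

### 1.1 Our techniques

**Multiplying empirical risks.** We minimize a product of residual sums of squares, which is insensitive to the scale of each task. The danger is that a noisy task may have a tiny residual by chance. With $q$ spare samples the residual is a $q$-dimensional Gaussian vector, and its inverse squared norm is integrable exactly when $q\ge3$.

**Localization with added noise.** A nearly noiseless task is very sensitive to discretization error. We therefore search at decreasing scales, and add label noise matched to the current scale.

**Hiding accurate tasks.** In the lower bounds, random heads absorb $k$ samples per task. What remains is a location problem for a Gaussian scale mixture in dimension $n-k$. In dimension two, we construct a mixture over $m$ scales that retains only an $O(1/m)$ fraction of the information available when the scale is known.

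### 1.2 Related work

Task diversity is due to Tripuraneni et al. [2020]. Du et al. [2021] give fast rates for regression with a common noise level. Minimax rates for linear representations are studied by Tripuraneni et al. [2021], Niu et al. [2024] and Cai et al. [2026]. Those works track the dependence on $k$, which we do not. Hanneke and Kpotufe [2022] and Hanneke and Xu [2026] prove limits on adapting to unknown transfer exponents in multi-task classification.

The closest earlier work concerns estimating a common mean under unequal variances. The product of residual sums is the profile-likelihood criterion of Neyman and Scott [1948]. Their asymptotic analysis, following Bartlett [1936], already singles out groups with more than two observations. Related objectives are used in practice [Kendall et al., 2018].

Finite-sample results with one observation per variance include Chierichetti et al. [2014], Pensia et al. [2022] and Devroye et al. [2023]. Our rule for $n=k+1$ borrows their idea of combining a median-type step with a mode-type step. Our two-scale mixture for that case follows Liang and Yuan [2020], where the threshold $t^{1/4}$ appears. Compton and Valiant [2024] match that lower bound up to polylogarithmic factors. They also nearly attain known-variance rates in dimension at least two.

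Bounds up to polylogarithmic factors cannot separate the last two rows of the table. To our knowledge, that separation is new, as are the matching rates for representation classes with unknown task-specific heads. We use localization in the style of Le Cam [1973] and Neykov [2023], and the small-ball condition of Mendelson [2015].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $s_{\min}$ for the least singular value, and $Z^+$ for the pseudoinverse. The constants $c,c_0,c_1,\dots$, and those hidden by $\lesssim$, $\gtrsim$ and $\asymp$, are positive and depend only on $k$ and the parameters $\alpha,\nu$ below.

## 2 Problem setup and preliminaries

Let $\mathcal H$ be a class of maps $h:\mathcal X\to\mathbb R^k$, and let $h^*\in\mathcal H$. Task $j\in[t]$ supplies $n$ samples

$$y=\langle w_j^*,h^*(x)\rangle+\sqrt{L_j}\,\xi,\qquad x\sim P_x,\quad \xi\sim N(0,1).$$

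All inputs and noises are independent. Thus $L_j$ is the optimal squared-loss risk of task $j$.

**Assumption 1.**

- **A:** $|w_j^*|\le1$ and $0\le L_j\le1$ for all $j$.
- **B:** The learner knows $P_x$, and the coordinates of each $h\in\mathcal H$ are orthonormal in $L_2(P_x)$.
- **C:** For some $\alpha\in(0,1]$, every $g$ in the span of the coordinates of two members of $\mathcal H$ satisfies $\mathbb P(|g(x)|\ge\alpha\|g\|_{L_2})\ge\alpha$.

Since the heads are linear, orthonormality is a normalization, and we identify representations with the same span. Let $\Pi_h$ be the projection onto that span in $L_2(P_x)$. Define the metric $\Delta(h,h')=\|\Pi_h-\Pi_{h'}\|$, and write $\Delta(h)=\Delta(h,h^*)$. Then

$$\Delta(h)^2=\sup_{|w_0|\le1}\ \min_w\ \mathbb E\big(\langle w_0,h^*(x)\rangle-\langle w,h(x)\rangle\big)^2 .$$

This is the worst-case representation difference of Tripuraneni et al. [2020], and it is the quantity we bound. For a target head of norm at most one, the excess transfer risk is at most $\Delta(\hat h)^2$ plus the estimation error of a $k$-dimensional regression.

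The excess risk of $h$ on source task $j$ is

$$\mathcal E_j(h)=\min_w\mathbb E\big(\langle w_j^*,h^*(x)\rangle-\langle w,h(x)\rangle\big)^2\le\Delta(h)^2 .$$

**Definition 1** (Task diversity). Let $\nu\in(0,1]$ and $s_0\ge0$. The tasks are *$\nu$-diverse* if $\frac1t\sum_j\mathcal E_j(h)\ge\nu\Delta(h)^2$ for all $h\in\mathcal H$. They are *levelwise $(\nu,s_0)$-diverse* if, in addition,

$$\sum_{j:L_j\le\ell}\mathcal E_j(h)\ge\nu\big(\#\{j:L_j\le\ell\}-s_0\big)\Delta(h)^2\qquad\text{for all }\ell\ge0,\ h\in\mathcal H .$$

The first condition is the usual one. A harmonic-mean rate needs more, because otherwise all the accurate tasks could have zero heads. The levelwise condition holds with $s_0=0$ if $k=1$ and every $(w_j^*)^2\ge\nu$. It holds with $(\nu,s_0)=(1/k,k)$ if $k$ divides $t$ and the heads, ordered by risk, cycle through an orthonormal basis.

**Definition 2** (Rate functions). Set

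$$I(h)=\frac1t\sum_j\frac{\mathcal E_j(h)}{L_j+\Delta(h)^2},\qquad \Lambda(r)=\frac1t\sum_j\frac r{L_j+r},$$

with $I(h^*)=\Lambda(0)=0$. Define

$$r^*(u)=\sup\{\Delta(h)^2:h\in\mathcal H,\ I(h)\le u\},\qquad r_L(u)=\sup\{r\ge0:\Lambda(r)\le u\}.$$

If all risks are positive and $0<u<1$, then $r_L(u)$ is the positive solution of (1). In particular, $r_L(u)/u$ is then nondecreasing. If more than $ut$ tasks are noiseless, then $r_L(u)=0$. We also put

$$\phi_1(u)=u^{3/4},\qquad\phi_2(u)=u\log(e+1/u),\qquad\phi_3(u)=u .$$

For an infinite class, $C(\mathcal H)$ denotes its doubling dimension: every $\Delta$-ball can be covered by $e^{C(\mathcal H)}$ balls of half the radius.

**The procedure.** Suppose $n>k$, and let $q=\min\{n-k,3\}$. Split each task into $\lfloor n/(k+q)\rfloor$ blocks of $k+q$ samples. If the risks are known and $q<3$, append $3-q$ artificial rows to each block, with zero features and independent $N(0,L_j)$ labels, and reset $q$ to $3$.

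For a block $b$, let $h(X_b)$ be its feature matrix. Let $Q_{b,h}$ be a rank-$q$ orthogonal projection that annihilates the columns of $h(X_b)$, chosen by a fixed measurable rule if it is not unique.

For finite $\mathcal H$, put $\mathcal N_i=\mathcal H$ and take $M$ so that $2^{-M}$ is below the least distance in $\mathcal H$. Otherwise, fix any integer $M\ge1$, and let $\mathcal N_i$ be a maximal subset with pairwise distances greater than $\eta2^{-i}$. The parameters $\eta\le1/8$, $\beta$, $\rho_0$ and $\Gamma$ are specified in the appendices and do not depend on $L$.

Start from any $\hat h_0\in\mathcal H$. For $i=0,\dots,M-1$, put $\rho=2^{-i}$ and do the following.

1. Add independent $N(0,\rho^2)$ noise to the labels, obtaining $\tilde y_b$. Set $S_b(h)=|Q_{b,h}\tilde y_b|^2$. This noise is used only in the current stage.
2. Keep block $b$ if $\rho>\rho_0$ or $s_{\min}(\hat h_i(X_b))\ge\beta$. The candidates are the $h\in\mathcal N_i$ with $\Delta(h,\hat h_i)\le2\rho$.
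3. If $q=1$, discard each candidate $h$ for which some candidate $h'$ satisfies $\Delta(h,h')\ge\rho/4$ and $\sum_{b\text{ kept}}\operatorname{sign}(S_b(h)-S_b(h'))>\Gamma$.
4. Let $\hat h_{i+1}$ minimize $\prod_{b\text{ kept}}S_b(h)$ over the remaining candidates. If none remain, put $\hat h_{i+1}=\hat h_i$.

The output is $\hat h=\hat h_M$.

## 3 Main Results

Our first result needs only ordinary diversity.

**Theorem 1.** *Suppose Assumption 1 holds, the tasks are $\nu$-diverse, $n>k$ and $\delta\ge1$. If $\mathcal H$ is finite, put $K=\log|\mathcal H|+\delta$. With probability at least $1-e^{-\delta}$,*

$$\Delta(\hat h)^2\le c\,r^*\!\left(c\,\phi_q\Big(\frac K{nt}\Big)\right).$$

*For a class of finite doubling dimension, the same holds with $K=C(\mathcal H)\log(nt)+\log M+\delta$ and an additional term $c\,4^{-M}$. Here $q=\min\{n-k,3\}$ if the risks are unknown, and $q=3$ if they are known.*

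This already replaces the mean risk by a quantile. Suppose at most $\nu t/2$ tasks have risk above $\ell$. The other tasks give $I(h)\ge\frac\nu2\Delta(h)^2/(\ell+\Delta(h)^2)$, so

$$r^*(u)\le4\ell u/\nu\qquad\text{for }u\le\nu/4 .$$

By Markov's inequality, $\ell=2\bar L/\nu$ is always allowed. Levelwise diversity gives the harmonic mean and also removes the factor $\log(nt)$.

**Theorem 2.** *In the setting of Theorem 1, suppose the tasks are levelwise $(\nu,s_0)$-diverse. If $\mathcal H$ is finite and $K=\log|\mathcal H|+\delta$, then with probability at least $1-e^{-\delta}$,*

$$\Delta(\hat h)^2\le c\,r_L\!\left(c\,\phi_q\Big(\frac K{nt}\Big)+\frac{2s_0}t\right).$$

*For a class of finite doubling dimension, the same holds with $K=C(\mathcal H)+\log M+\delta$ and an additional term $c\,4^{-M}$.*

**Linear classes.** Rank-$k$ linear maps on $\mathbb R^d$ have $C(\mathcal H)=O(dk)$. Assume the hypotheses of Theorem 2 with $n\ge k+3$, and take $K\asymp d+\log M+\delta$. If $s$ tasks have risk at most $\ell$, then $r_L(u)\le2\ell ut/s$ whenever $s\ge2ut$. Hence

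$$\Delta(\hat h)^2\lesssim\ell\,\frac{K/n+s_0}{s}+4^{-M},$$

simultaneously for all such pairs $(s,\ell)$ with $s\ge c(K/n+s_0)$. The number of noisier tasks does not appear.

### 3.1 Lower bounds

Call an instance *regular* if it satisfies Assumption 1 with $\alpha=1/4$ and is levelwise $(1/8,0)$-diverse. The classes below consist of linear maps, and the inputs are isotropic and sub-Gaussian. An estimator knows $\mathcal H$ and $P_x$. It may be randomized, and may output any $k$-dimensional representation.

**Theorem 3** (Every profile). *Fix $k,n,t\ge1$, an integer $N\ge4$ and a profile $L\in[0,1]^t$. Put $u=\log N/(nt)$. There are $P_x$ and a class of size $N$ such that every estimator, even one that knows $L$ and the heads, satisfies*

$$\mathbb P\left(\Delta(\hat h)^2\ge\tfrac18\min\{1,r_L(u/4)\}\right)\ge\tfrac14$$

*on some regular instance with profile $L$.*

**Theorem 4** (Too few spare samples).

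*(a) Let $n=k+q$ with $q\in\{1,2\}$, let $N\ge4$, and suppose $t/\log N$ exceeds a sufficiently large absolute constant. Put $u=\log N/(nt)$. There are $P_x$ and a class of size $N$ with the following property. Every estimator that is given neither the risks nor the heads satisfies*

$$\mathbb P\left(\Delta(\hat h)^2\ge r_L\big(c\,\phi_q(u)\big)\right)\ge\tfrac18$$

*on some regular instance with a positive profile $L$.*

*(b) Let $n\le k$, $t\ge1$ and $R\ge1$. There are $P_x$, a class of size four and $\ell>0$ such that every estimator that is not given the heads satisfies $\mathbb P(\Delta(\hat h)^2\ge R\ell)\ge1/8$ on some regular instance with all risks equal to $\ell$.*

Recall that $r_L(u)/u$ is nondecreasing. For small $u$, the error in part (a) therefore exceeds the known-risk guarantee of Theorem 2, at fixed confidence, by a factor $\gtrsim\phi_q(u)/u$. Part (b) shows that without spare samples, no bound proportional to the risks is possible.

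### 3.2 Ordinary empirical risk minimization

The improvement requires a change of algorithm.

**Proposition 1.** *For $n>k$ and $t\ge2$, there is a regular instance with $|\mathcal H|=2$ and exactly one noisy task on which minimizing the average empirical risk gives*

$$\mathbb P\left(\Delta(\hat h_{\rm ERM})^2\ge\frac{\bar L}{2(k+1)nt}\right)\ge\frac1{26(k+1)} .$$

*The fitted heads may be unconstrained or restricted to the unit ball.*

On this instance $r^*(u)=0$ for $u<1/16$. Theorem 1 therefore gives exact recovery with probability $1-e^{-\delta}$ once $nt\ge c\delta$.

## 4 Proof Techniques

Complete proofs are in the appendices.

**Proof sketch for Theorems 1 and 2.** Compare a candidate at distance about $\rho$ from $h^*$ with the net point nearest to $h^*$. On a block from task $j$, the log-ratio of their residuals has mean of order $\kappa_j=\mathcal E_j(h)/(L_j+\rho^2)$. Its variance is at most of order $\sqrt{\kappa_j}$, $\kappa_j\log(e+1/\kappa_j)$ or $\kappa_j$, for $q=1,2,3$ respectively. Both estimates have corrections, from discretization and from fitting the heads, which the net resolution and diversity control.

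A Bernstein-type bound then settles $q=2,3$. For $q=1$, either $\sum_j\sqrt{\kappa_j}$ is large and Step 3 removes the candidate, or it is $O(\sqrt{tK})$ and the variance is small. This gives the exponent $3/4$.

**Proof sketch for Theorems 3 and 4.** Each representation perturbs one feature by its own random sign. A sample from task $j$ then carries at most $r/(L_j+r)$ nats about a perturbation of squared size $r$, and Fano's inequality applies. For Theorem 4, we also randomize the heads and the risks, and shrink the perturbation and the noise together.

## 5 Discussion

The first spare sample and the next two play different roles. One spare sample suffices to detect a wrong representation. The other two serve to calibrate the task's noise, which is why pure noise can replace them when the risks are known.

The results have limitations. Watkins et al. [2023] allow general bounded smooth losses and nonlinear heads, whereas we treat a well-specified Gaussian regression model. Our constants deteriorate rapidly with $k$, and the procedure is not computationally efficient. The instances in Theorem 4 have very small risks, and we do not claim that every profile incurs the price of adaptation.

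## 6 Conclusion

For linear heads, Gaussian noise and levelwise diverse tasks, the regularized harmonic mean (1) describes how far the dependence of optimistic MTRL rates on the source risks can be improved. Attaining it on all profiles without knowing the risks takes exactly $k+3$ samples per task. The sharp dependence on $k$, and the corresponding threshold for other noise laws, remain open.

# Appendices

## A Technical Miscellanea

### A.1 Gaussian residuals

Let $\psi_1(x)=\sqrt x$, $\psi_2(x)=x\log(e+1/x)$ and $\psi_3(x)=x$. These functions are concave and nondecreasing, and they vanish at zero. Let $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function.

**Lemma 1.** *Let $Q,Q'$ be orthogonal projections of rank $q\in\{1,2,3\}$, let $\theta$ be fixed, and let $\xi$ be standard Gaussian. Put*

$$U=Q(\theta+\xi),\quad U'=Q'(\theta+\xi),\quad W=\log\frac{|U|}{|U'|},\quad \tau=|Q\theta|+|Q'\theta|+\|Q-Q'\|.$$

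*(a)* $\mathbb EW\ge\frac18\min\{1,|Q\theta|^2\}-\frac12|Q'\theta|^2$.

*(b)* $\mathbb E[W^2e^{|W|/4}]\lesssim\psi_q(\tau^2)$.

*(c) If $q=1$, then for every positive $\varrho\ge\|Q-Q'\|$,*

$$\mathbb E\operatorname{sign}W\ge\Psi\Big(\frac{|Q\theta|}{3\varrho}\Big)\Psi\Big(\frac{|Q\theta|}4\Big)-3|Q'\theta| .$$

*Proof.* (a) Put $x=|Q\theta|^2$. The variable $|U|^2$ has the law of $\chi^2_{q+2D}$, where $D$ is Poisson with mean $x/2$. Since $\mathbb E\log\chi^2_{l+2}-\mathbb E\log\chi^2_l=2/l$,

$$\mathbb E\log|U|-\tfrac12\mathbb E\log\chi_q^2=\mathbb E\sum_{0\le i<D}\frac1{q+2i}\in\Big[\frac{1-e^{-x/2}}3,\ \frac x2\Big].$$

The lower endpoint is at least $\min\{1,x\}/8$. Use the lower bound for $U$ and the upper bound for $U'$.

(b) We have $|U'|\le|U|+V$, where $V=|Q'(I-Q)(\theta+\xi)|$ is independent of $U$. The matrix $Q'(I-Q)=Q'(Q'-Q)$ has rank at most three and norm at most $\tau$. Also $|Q'(I-Q)\theta|\le\tau$. Hence $\mathbb EV^q\lesssim\tau^q$.

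Bounding the Gaussian density by its maximum gives $\mathbb P(|U|\le z)\le z^q$. If $W<-s$, then $|U|<V/(e^s-1)$. The same argument applies with $U$ and $U'$ exchanged, so

$$\mathbb P(|W|>s)\lesssim\min\Big\{1,\frac\tau{e^s-1}\Big\}^q .$$

Now use

$$\mathbb E[W^2e^{|W|/4}]=\int_0^\infty(2s+s^2/4)\,e^{s/4}\,\mathbb P(|W|>s)\,ds .$$

For $\tau\le1$, this is $\lesssim\int_0^1s\min\{1,\tau/s\}^q\,ds+\tau^q\lesssim\psi_q(\tau^2)$. For $\tau>1$, replace the exponent $q$ by $1$. The integral is then $\lesssim\tau\le\psi_q(\tau^2)$.

(c) If $Q=Q'$, the left side is zero and the right side is nonpositive. Otherwise write $Q=vv^\top$ and $Q'=v'v'^\top$, with unit vectors satisfying $\langle v,v'\rangle\ge0$. Put $\mu=\langle v,\theta\rangle$ and $\mu'=\langle v',\theta\rangle$. Then

$$|U|^2-|U'|^2=\langle v-v',\theta+\xi\rangle\,\langle v+v',\theta+\xi\rangle .$$

The two factors are independent, because $v-v'\perp v+v'$. Thus

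$$\mathbb E\operatorname{sign}W=\Psi\Big(\frac{\mu-\mu'}{|v-v'|}\Big)\Psi\Big(\frac{\mu+\mu'}{|v+v'|}\Big).$$

We have $|v-v'|\le\sqrt2\varrho$ and $\sqrt2\le|v+v'|\le2$. This proves the claim when $|\mu|\ge2|\mu'|$.

In general, the product is negative only if $|\mu|<|\mu'|$. Since $|\Psi(z)|\le\min\{1,|z|\}$, it is always at least $-2|\mu'|$. When $|\mu|<2|\mu'|$, the claimed lower bound is at most $|\mu|/4-3|\mu'|\le-2|\mu'|$. ∎

### A.2 The inputs of one block

**Lemma 2.** *There are $\beta,\rho_0>0$, depending only on $k$ and $\alpha$, with the following property. Fix $\bar h,h\in\mathcal H$ with $\Delta(h,\bar h)\le4\rho$. Let $X$ be a block from task $j$, and put $\theta=h^*(X)w_j^*$. Let $\chi$ be the indicator that Step 2 keeps the block when the center is $\bar h$. Then:*

*(a)* $\mathbb E|Q_h\theta|^2\le(k+3)\mathcal E_j(h)$.

*(b)* $\mathbb E[\chi\|Q_h-Q_{\bar h}\|^2]\lesssim\rho^2$.

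*(c) If $\mathcal E_j(h)>0$, then $\mathbb P\big(\chi=1,\ |Q_h\theta|^2\ge\beta^2\mathcal E_j(h)\big)\ge\beta$.*

*Proof.* A block has between $k+1$ and $k+3$ genuine rows. Artificial zero rows affect none of the estimates.

(a) Let $g=(\mathrm{Id}-\Pi_h)\langle w_j^*,h^*\rangle$. Then $Q_h\theta=Q_hg(X)$ and $\mathbb Eg^2=\mathcal E_j(h)$.

(c) The coordinates of $h$, together with $g/\|g\|_{L_2}$, form $l=k+1$ orthonormal functions. Let $G$ be the $l\times l$ matrix of their values at the first $l$ inputs.

Expose the rows one at a time, and apply Assumption 1.C to a unit vector orthogonal to the earlier rows. Each row is at distance at least $\alpha$ from their span with conditional probability at least $\alpha$. Hence $|\det G|\ge\alpha^l$ with probability at least $\alpha^l$.

Since $\mathbb E\|G\|_F^2=l^2$, we have $\|G\|^2\le2l^2/\alpha^l$ except with probability $\alpha^l/2$. Also $s_{\min}(G)\ge|\det G|/\|G\|^k$. So there is $\beta=\beta(k,\alpha)$ with

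$$\mathbb P(s_{\min}(G)\ge2\beta)\ge2\beta .$$

On this event, $s_{\min}(h(X))\ge2\beta$ and $|Q_h\theta|\ge2\beta\sqrt{\mathcal E_j(h)}$. This proves (c) when $\rho>\rho_0$.

Set $\rho_0^2=\beta^3/(16k(k+3))$, and suppose $\rho\le\rho_0$. Projecting in $L_2(P_x)$ gives $h(X)=\bar h(X)B+R$, where $\|B\|\le1$ and $\mathbb E\|R\|_F^2\le16k(k+3)\rho^2$. Thus $\|R\|\le\beta$ except with probability $\beta$. When both events hold, $s_{\min}(\bar h(X))\ge s_{\min}(\bar h(X)B)\ge\beta$, so $\chi=1$.

(b) If $\rho>\rho_0$, use $\|Q_h-Q_{\bar h}\|\le1$. Otherwise write $\bar h(X)=h(X)B'+R'$, with $\mathbb E\|R'\|_F^2\lesssim\rho^2$. When $\chi=1$, we have $I-Q_{\bar h}=\bar h(X)\bar h(X)^+$. The projections $Q_h$ and $Q_{\bar h}$ have equal rank, so

$$\|Q_h-Q_{\bar h}\|=\|Q_h(I-Q_{\bar h})\|=\|Q_hR'\,\bar h(X)^+\|\le\|R'\|_F/\beta .\qquad∎$$

### A.3 Scale mixtures that hide information

**Lemma 3.** *Let $q\in\{1,2\}$ and $\zeta\sim N(0,I_q)$. For every sufficiently small $\lambda>0$, there is a finitely supported random variable $s\ge1$, independent of $\zeta$, such that*

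$$\sup_{|\mu|\le1}\mathrm{KL}(\mu+s\zeta\,\|\,s\zeta)\le\lambda/4,\qquad\mathbb Es^{-2}\gtrsim\phi_q(\lambda).$$

*The constants are absolute.*

*Proof.* Let $\gamma_s$ be the density of $N(0,s^2I_q)$, and put $f_s=\gamma_s(\cdot-\mu)-\gamma_s$. For $s\ge1$ and $|\mu|\le1$, the log-ratio of the two densities at $y$ has absolute value at most $(1+|y|/s)/s$. Hence

$$|f_s(y)|\le s^{-1}F(|y|/s)\,\gamma_s(y),\qquad F(x)=(1+x)e^{1+x}.\tag{2}$$

Suppose $s=s_i$ with probability $\pi_i$, and let $\bar\gamma=\sum_i\pi_i\gamma_{s_i}$. The KL divergence is at most the chi-square divergence

$$D=\int\Big(\sum_i\pi_if_{s_i}\Big)^2\Big/\bar\gamma .$$

**Dimension one.** For $R\ge2$, let $s=1$ with probability $\pi=R^{-3/2}$, and let $s=R$ otherwise. Then $\bar\gamma\ge\gamma_R/2\ge\gamma_1/(2R)$. By (2),

$$D\le4\int\frac{f_R^2}{\gamma_R}+4\pi^2R\int\frac{f_1^2}{\gamma_1}\lesssim R^{-2}.$$

Take $R$ to be a large constant multiple of $\lambda^{-1/2}$. Then $D\le\lambda/4$ and $\mathbb Es^{-2}\ge\pi\gtrsim\lambda^{3/4}$.

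**Dimension two.** For $i=1,\dots,m$, let $s_i=2^{m-i}$ and $\pi_i=i4^{-i}/Z_m$, where $Z_m\in[1/4,4/9]$ is the normalizing constant. Then $\pi_i/s_i^2=i4^{-m}/Z_m$, so

$$\mathbb Es^{-2}\ge m^24^{-m}.$$

For $l\le i$ we have $\gamma_{s_l}\ge(s_i/s_l)^2\gamma_{s_i}$. Summing over $l\le i$ gives

$$\bar\gamma\ge\frac{i+1}2\,\pi_i\gamma_{s_i}.$$

Put $b_i(y)=\min\{|y|/s_i,\ s_i/|y|\}$. The scales are dyadic, so $\sum_ib_i(y)\le4$. Cauchy–Schwarz and (2) give

$$D\le4\sum_i\int\frac{\pi_i^2f_{s_i}^2}{b_i\bar\gamma}\le8\sum_i\frac{\pi_i}{i\,s_i^2}\ \mathbb E\Big[F(|\zeta|)^2\max\{|\zeta|,|\zeta|^{-1}\}\Big].$$

The expectation is finite in dimension two. Therefore $D\le c_*m4^{-m}$ for an absolute constant $c_*\ge1$.

Choose the least $m$ with $c_*m4^{-m}\le\lambda/4$. For small $\lambda$, we then have $m4^{-m}\gtrsim\lambda$ and $m\ge\log_4(1/\lambda)$. Hence $\mathbb Es^{-2}\gtrsim\phi_2(\lambda)$. ∎

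## B Proofs of main results

### B.1 One comparison

Fix a stage with scale $\rho\le1$. Call $h$ *far* if $\rho/8\le\Delta(h)\le3\rho$. Fix a far $h$, a center $\bar h$ and a comparator $h^\circ$, with $\Delta(\bar h),\Delta(h^\circ)\le\rho$. Put

$$\kappa_j=\frac{\mathcal E_j(h)}{L_j+\rho^2},\qquad\kappa_j^\circ=\frac{\mathcal E_j(h^\circ)}{L_j+\rho^2},\qquad\bar\kappa=\frac1t\sum_j\kappa_j,\qquad J=\sum_j\sqrt{\kappa_j}.$$

Let $\chi_b$ indicate that block $b$ is kept, and define

$$W_b=\tfrac12\log\frac{S_b(h)}{S_b(h^\circ)},\qquad T=\sum_b\chi_bW_b,\qquad Y=\sum_b\chi_b\operatorname{sign}W_b .$$

**Lemma 4.** *Under Assumption 1 and $\nu$-diversity, there are $c_0\le1$ and $c_1$ for which the following holds. Suppose*

$$\sum_j(\kappa_j^\circ)^p\le c_0\sum_j\kappa_j^p\qquad\text{for }p\in\{1/2,1\}.\tag{3}$$

*Let $V_*=nt\,\psi_q(\bar\kappa)$ if $q\in\{2,3\}$, and $V_*=J$ if $q=1$. Then*

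$$\mathbb P(T\le0)\le\exp\big(-c_1(nt\bar\kappa)^2/V_*\big).$$

*If $q=1$, then also $\mathbb EY\ge c_1J$.*

*Proof.* Note that $\kappa_j\le9$ and $L_j+\rho^2\le2$. Diversity, together with $\sqrt{\mathcal E_j(h)}\ge\mathcal E_j(h)/\Delta(h)$, gives

$$\bar\kappa\ge\nu\rho^2/128,\qquad J\ge\nu t\rho/12.\tag{4}$$

The blocks are independent, and each task has the same number of them, of order $n$.

For a block from task $j$, condition on the inputs and divide the labels by $\sqrt{L_j+\rho^2}$. Lemma 1 then applies with $Q=Q_h$, $Q'=Q_{h^\circ}$ and the rescaled signal $\theta$. By Lemmas 1(a), 2(a) and 2(c),

$$\mathbb E\chi_bW_b\ge c\,\kappa_j-\tfrac{k+3}2\kappa_j^\circ .$$

If $c_0$ is small enough, (3) gives $\mathbb ET\gtrsim nt\bar\kappa$.

Parts (a) and (b) of Lemma 2, applied to both $h$ and $h^\circ$, give $\mathbb E\chi_b\tau^2\lesssim\kappa_j+\kappa_j^\circ+\rho^2$. By Lemma 1(b), concavity, (3) and (4),

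$$V:=\sum_b\mathbb E\big[\chi_bW_b^2e^{|W_b|/4}\big]\lesssim n\sum_j\psi_q(\kappa_j+\kappa_j^\circ+\rho^2)\lesssim V_* .$$

For $q=1$, the last step uses $n=k+1$ and subadditivity of the square root.

For $0\le\lambda\le1/4$, the inequality $e^{-z}\le1-z+z^2e^{|z|}/2$ yields

$$\mathbb P(T\le0)\le\mathbb Ee^{-\lambda T}\le\exp(-\lambda\,\mathbb ET+\lambda^2V/2).$$

In every case $V_*\gtrsim nt\bar\kappa$. We may therefore take $\lambda$ to be a small constant multiple of $nt\bar\kappa/V_*$, which proves the first claim.

Now let $q=1$. By (4), the tasks with $\sqrt{\kappa_j}\ge\nu\rho/24$ contribute at least $J/2$ to $J$. Fix such a task. By Lemma 2(b), Lemma 2(c) and Markov's inequality, with probability at least $\beta/2$ we have

$$\chi_b=1,\qquad|Q\theta|\ge\beta\sqrt{\kappa_j},\qquad\|Q-Q'\|\le c\rho .$$

On this event, the product in Lemma 1(c), with $\varrho=c\rho$, is $\gtrsim\sqrt{\kappa_j}$. For all other inputs and tasks, take $\varrho=1$ and drop the nonnegative product. By Lemma 2(a),

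$$\mathbb EY\ge cJ-3\sqrt{k+3}\sum_j\sqrt{\kappa_j^\circ}.$$

For small $c_0$, (3) completes the proof. ∎

### B.2 Proof of Theorems 1 and 2

For infinite classes, take $\eta=c_0/(8nt)$ in Theorem 1 and $\eta=c_0\nu/128$ in Theorem 2. Let $h_i^\circ$ be a point of $\mathcal N_i$ nearest to $h^*$, so that $\Delta(h_i^\circ)\le\eta2^{-i}$. For finite classes $h_i^\circ=h^*$, and (3) holds automatically.

Put $u=K/(nt)$. Call stage $i$ *admissible* if every far $h\in\mathcal N_i$ satisfies (3) with $h^\circ=h_i^\circ$, and also

$$\bar\kappa\ge A\,\phi_q(u).\tag{5}$$

The constant $A\ge1$ is chosen below. Admissibility does not depend on the data.

**A union bound.** Set $\mathcal N_{-1}=\{\hat h_0\}$. Consider the triples $(i,\bar h,h)$ such that $\bar h\in\mathcal N_{i-1}$, $\Delta(\bar h)\le2^{-i}$, and $h\in\mathcal N_i$ is far at stage $i$.

Each $h$ is far in at most five stages, so a finite class has at most $5|\mathcal H|^2$ triples. For the nets, repeated doubling bounds their number by $M\exp(2C(\mathcal H)\lceil\log_2(6/\eta)\rceil)$. In all cases there are at most $e^{c_2K}$ triples.

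Set $\Gamma=\sqrt{2(c_2+2)tK}$, and fix a triple at an admissible stage. If $q=1$, Lemma 4 and Hoeffding's inequality give

$$Y\ge c_1J-\Gamma\tag{6}$$

except with probability $e^{-(c_2+2)K}$.

Next we bound the exponent in Lemma 4.

- If $q=3$, then (5) gives $(nt\bar\kappa)^2/V_*=nt\bar\kappa\ge AK$.
- If $q=2$, then $\bar\kappa\ge u$, so $(nt\bar\kappa)^2/V_*=nt\bar\kappa/\log(e+1/\bar\kappa)\ge AK$.
- If $q=1$ and $c_1J\le2\Gamma$, then $(nt\bar\kappa)^2/V_*\ge A^2K^{3/2}(nt)^{1/2}/J\gtrsim A^2K$.

Choose $A$ so that, in these three cases, $T>0$ except with probability $e^{-(c_2+2)K}$. All these events hold together with probability at least $1-2e^{-2K}\ge1-e^{-\delta}$. Assume from now on that they do.

**Contraction.** Suppose stage $i$ is admissible, $\hat h_i\in\mathcal N_{i-1}$ and $\Delta(\hat h_i)\le\rho=2^{-i}$. Then $h_i^\circ$ is a candidate, and every candidate lies within $3\rho$ of $h^*$.

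If $q=1$, every candidate at distance at least $\rho/4$ from $h_i^\circ$ is far. By (6), it has $Y\ge-\Gamma$, so it cannot eliminate $h_i^\circ$. Thus $h_i^\circ$ reaches Step 4.

Now take a candidate $h$ with $\Delta(h)>\rho/2$. If $q=1$ and $c_1J>2\Gamma$, then (6) gives $Y>\Gamma$, and $h$ is discarded. Otherwise $T>0$, so $h$ has a strictly larger product than $h_i^\circ$. Hence $\hat h_{i+1}\in\mathcal N_i$ and $\Delta(\hat h_{i+1})\le\rho/2$.

Suppose that every stage with $4^{-i}>r$ is admissible. Let $i_0$ be the first index with $4^{-i_0}\le r$ or $i_0=M$. Since $\Delta(\hat h_0)\le1$, induction gives $\Delta(\hat h_{i_0})\le2^{-i_0}$. The later stages move the center by at most $4\cdot2^{-i_0}$ in total. Therefore

$$\Delta(\hat h)^2\le25\max\{r,4^{-M}\}.\tag{7}$$

For a finite class, $i_0=M$ forces $\hat h=h^*$, so the term $4^{-M}$ can be dropped.

**Admissibility in Theorem 1.** Let $r=64\,r^*(64A\phi_q(u))$, and suppose $\rho^2>r$. Every far $h$ has $\Delta(h)^2\ge\rho^2/64$, and hence $I(h)>64A\phi_q(u)$. Since $\bar\kappa\ge I(h)/64$, (5) follows.

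For an infinite class, $\kappa_j^\circ\le\eta^2$. For $p\in\{1/2,1\}$, the bounds $\kappa_j\le9$ and $\phi_q(u)\ge1/(nt)$ give

$$\sum_j(\kappa_j^\circ)^p\le t\eta=\frac{c_0}{8n},\qquad\sum_j\kappa_j^p\ge\frac{t\bar\kappa}3\ge\frac1{3n}.$$

So (3) holds, and (7) proves Theorem 1.

**Admissibility in Theorem 2.** Let $r=r_L(128A\phi_q(u)/\nu+2s_0/t)$, and suppose $\rho^2>r$. Put $\omega_j=\rho^2/(L_j+\rho^2)$. For $p\in\{1/2,1\}$, we have $\sum_j\omega_j^p\ge t\Lambda(\rho^2)\ge2s_0$.

The superlevel sets of $\omega_j^p$ are sublevel sets of $L_j$. Levelwise diversity therefore gives

$$\sum_j\omega_j^p\mathcal E_j(h)=\int_0^1\sum_{j:\omega_j^p\ge z}\mathcal E_j(h)\,dz\ge\nu\Delta(h)^2\Big(\sum_j\omega_j^p-s_0\Big)\ge\frac\nu2\Delta(h)^2\sum_j\omega_j^p .$$

Now $\kappa_j=\omega_j\mathcal E_j(h)/\rho^2$ and $\mathcal E_j(h)^p\ge\mathcal E_j(h)\Delta(h)^{2p-2}$. So every far $h$ satisfies

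$$\sum_j\kappa_j^p\ge\frac\nu{128}\sum_j\omega_j^p .$$

Taking $p=1$ gives (5). Since $(\kappa_j^\circ)^p\le\eta\,\omega_j^p$, we also obtain (3). Now (7) proves Theorem 2. ∎

### B.3 The hard class and the proof of Theorem 3

Let $x=(z,g)$, where $z\sim N(0,I_k)$ and $g$ is independent and uniform on $\{-1,1\}^N$. For $0<\varepsilon\le1$ and $a\in[N]$, define

$$h_a(x)=\Big(\frac{z_1+\varepsilon g_a}{\sqrt{1+\varepsilon^2}},\ z_2,\dots,z_k\Big).$$

Let $\mathcal B$ be the ball of radius $1/8$ around $(1/2,0,\dots,0)$. To $v\in\mathcal B$ associate the head $w=(\sqrt{1+\varepsilon^2}\,v_1,v_2,\dots,v_k)$. Then $|w|<1$, and the regression function is $\langle v,z\rangle+\varepsilon v_1g_a$.

All such instances with risks in $[0,1]$ are regular. Every linear form $f$ in $x$ satisfies $\mathbb Ef^4\le3(\mathbb Ef^2)^2$, so the Paley–Zygmund inequality gives Assumption 1.C with $\alpha=1/4$. Moreover, each task satisfies $\mathcal E_j(h)=(w^*_{j,1})^2\Delta(h)^2\ge\Delta(h)^2/8$.

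For $a\ne a'$,

$$\Delta(h_a,h_{a'})^2=1-(1+\varepsilon^2)^{-2}\ge\varepsilon^2/2 .$$

Thus an estimate with $\Delta(\hat h)^2<\varepsilon^2/8$ identifies $a$. Let $a$ be uniform on $[N]$, with $N\ge4$. By Fano's inequality,

$$\mathrm{MI}(a;\text{data})\le\tfrac14\log N\quad\Longrightarrow\quad\mathbb P(\hat a\ne a)\ge\tfrac14\ \text{ for every test }\hat a,\tag{8}$$

where MI denotes mutual information.

*Proof of Theorem 3.* If $r_L(u/4)=0$, the claim is trivial. Otherwise take $\varepsilon^2=\min\{1,r_L(u/4)\}$, so that $\Lambda(\varepsilon^2)\le u/4$. Give every task $v=(1/2,0,\dots,0)$.

Conditionally on $a$ and the inputs, the variables $y-z_1/2$ are independent with laws $N(\pm\varepsilon/2,L_j)$. Compare each with the even mixture of these two laws. Its KL divergence from that mixture is at most

$$\min\Big\{\log2,\ \frac{\varepsilon^2}{4L_j}\Big\}\le\frac{\varepsilon^2}{L_j+\varepsilon^2}.$$

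Hence $\mathrm{MI}(a;\text{data})\le nt\Lambda(\varepsilon^2)\le\frac14\log N$. Apply (8), and choose the worst $a$. ∎

### B.4 Proof of Theorem 4

Use the hard class with $a$ uniform. Independently for each task, draw $v$ uniformly from $\mathcal B$, draw $s$ from a finitely supported law on $(0,\infty)$, and set the risk to $n\varepsilon^2s^2$. For small $\varepsilon$, all risks are at most one. The labels of the task are

$$y=Zv+\varepsilon\big(v_1g_a+\sqrt n\,s\,\xi\big).$$

Here $Z\in\mathbb R^{n\times k}$ and $g_a\in\mathbb R^n$ collect the relevant coordinates of the inputs $X$.

**The limit experiment.** Let the columns of $O=O(Z)$ be an orthonormal basis of the orthogonal complement of the column space of $Z$. Almost surely there are $\max\{n-k,0\}$ of them. Put $\zeta=O^\top\xi$ and

$$\Xi_\varepsilon=\Big(v+\varepsilon Z^+(v_1g_a+\sqrt n\,s\,\xi),\ \ \frac{v_1O^\top g_a}{\sqrt n}+s\zeta\Big).$$

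Since $ZZ^++OO^\top=I$, the labels are a function of $(X,\Xi_\varepsilon)$ that does not involve $a$.

Condition on $a$, $X$, $s$ and $Z^+\xi$. The pair $(v,\zeta)$ has a density, and $\Xi_\varepsilon$ is an affine image of it. As $\varepsilon\to0$, this affine map converges to an invertible one. Invertible affine maps act continuously on $L^1$ densities, so the conditional law of $\Xi_\varepsilon$ converges in total variation to that of $\Xi_0$.

By dominated convergence, the same holds for $(X,\Xi_\varepsilon)$ given $a$, and hence for the $t$ independent tasks jointly. Fix $\varepsilon$ so small that this joint distance is at most $1/16$ for every $a$. The choice does not depend on the estimator.

**Part (a).** Put $\lambda=\log N/t=nu$, and draw $s$ as in Lemma 3. In the limit experiment, each task reveals $X$, $v$ and $\mu+s\zeta$, where $\mu=v_1O^\top g_a/\sqrt n$ has norm at most one. Comparing with the law of $(X,v,s\zeta)$ gives

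$$\mathrm{MI}(a;\text{data})\le t\lambda/4=\tfrac14\log N .$$

By (8) and the choice of $\varepsilon$, every estimator in the original experiment has $\Delta(\hat h)^2\ge\varepsilon^2/8$ with probability at least $3/16$.

Let $s_{(j)}$ be the scale of task $j$. The variables $s_{(j)}^{-2}$ are independent and lie in $[0,1]$. By Chebyshev's inequality,

$$\frac1t\sum_js_{(j)}^{-2}\ge\frac12\mathbb Es^{-2}\tag{9}$$

fails with probability at most $4/(t\,\mathbb Es^{-2})$. Since $t\,\mathbb Es^{-2}\gtrsim(\log N)\,\phi_q(\lambda)/\lambda$, this is at most $1/16$ for small $\lambda$.

Consequently, some realization of the index, heads and risks satisfies (9) and has $\mathbb P(\Delta(\hat h)^2\ge\varepsilon^2/8)\ge1/8$. For its profile,

$$\Lambda(\varepsilon^2/8)=\frac1t\sum_j\frac1{1+8ns_{(j)}^2}\ge\frac{\mathbb Es^{-2}}{18n}>c\,\phi_q(u),$$

where $c$ depends only on $k$ because $n\le k+2$. Thus $r_L(c\,\phi_q(u))\le\varepsilon^2/8$, as required.

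**Part (b).** Take $N=4$ and the constant scale $s=(8nR)^{-1/2}$. All risks then equal $\ell=\varepsilon^2/(8R)$. Since $n\le k$, the limit experiment reveals only $(X,v)$, which is independent of $a$. Hence $\Delta(\hat h)^2\ge R\ell$ with probability at least $3/4-1/16$ under the prior, and therefore on some instance. ∎

### B.5 Proof of Proposition 1

Use the hard class with $N=2$, $h^*=h_1$ and $v=(1/2,0,\dots,0)$ for all tasks. Put $s=nt/\sqrt{n-k}$ and $L_1=\varepsilon^2s^2$, and let the other risks be zero.

Let $P_j$ project onto the orthogonal complement of the columns of $Z_j$. Put $\mu_j=P_j(g_1-g_2)/2$, evaluated on the inputs of task $j$. Fix the inputs and the standardized noises, and let $\varepsilon\to0$. Almost surely, the least-squares heads under both representations converge to $v$, so the unit-ball constraint is eventually inactive.

The residual projection for $h_a$ annihilates the vector of values of $z_1+\varepsilon g_a$, and it converges to $P_j$. So the total squared residual under $h_2$, minus that under $h_1$, divided by $\varepsilon^2$, converges almost surely to

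$$D=\sum_j|\mu_j|^2+2s\langle\mu_1,\xi_1\rangle,$$

where $\xi_1$ is the standardized noise vector of task 1.

We have $|\mu_j|^2\le n$ and $\mathbb E|\mu_1|^2=(n-k)/2$. Hence

$$\mathbb P\Big(|\mu_1|^2\ge\frac{n-k}4\Big)\ge\frac{n-k}{4n}\ge\frac1{4(k+1)} .$$

On this event, the second term of $D$ is conditionally a centered Gaussian with standard deviation at least $nt$. The first term is at most $nt$. Thus

$$\mathbb P(D<0)\ge\frac{1-\Phi(1)}{4(k+1)}>\frac1{26(k+1)} .$$

By Fatou's lemma, for small $\varepsilon$, ERM selects $h_2$ with probability at least $1/(26(k+1))$. Finally, $\bar L=\varepsilon^2n^2t/(n-k)\le\varepsilon^2(k+1)nt$, so

$$\Delta(h_2)^2\ge\frac{\varepsilon^2}2\ge\frac{\bar L}{2(k+1)nt}.\qquad∎$$
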